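# Exact Optimality of the Bregman Proximal Gradient Algorithm for Regularized Kullback–Leibler Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex regularizer, $A$ a nonnegative matrix with column sums at most $L$, and $D$ the Kullback–Leibler divergence. In $N$ steps, the Bregman Proximal Gradient (BPG) algorithm minimizes $f(x)+D(Ax,b)$ up to an error $LR/N$, where $R$ bounds the divergence of a solution from the starting point. We prove that, when the dimension is unrestricted, $LR/N$ is exactly the minimax error of deterministic algorithms that use $N$ rounds of products with $A$ and $A^\top$. This holds even if $f$ is completely known and is the indicator of an affine subspace. The lower bound extends to randomized algorithms if the products may carry arbitrarily small errors. For deterministic algorithms, a lower bound of order $1/N$ already holds in dimension $O(N^5)$ with an explicit sparse penalty $\|Bx-c\|_1$, both for $D(Ax,b)$ and for the Poisson loss $D(b,Ax)$.

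## 1. Introduction

This paper concerns the regularized inverse problem

$$\inf\{\Psi(x):=f(x)+g(x):x\in\mathbb R^d_+\},\qquad g(x)=D(Ax,b),\tag{1}$$

where $f$ is proper, convex and lower semicontinuous, $A\in\mathbb R_+^{m\times d}$, $b\in\mathbb R^m_{++}$, and

$$D(z,x)=\sum_i\Big(z_i\log\frac{z_i}{x_i}-z_i+x_i\Big)$$

is the Bregman distance of the Shannon entropy. Problem (1) and its Poisson counterpart, with $g(x)=D(b,Ax)$, are basic models in imaging [4]. The gradient of $g$ is not Lipschitz continuous, and these two problems motivated the BPG algorithm, or NoLips, of Bauschke, Bolte and Teboulle [2]; see also [3]. For (1) it reads

$$x^t=\operatorname*{argmin}_{z\ge0}\Big\{f(z)+\langle\nabla g(x^{t-1}),z\rangle+\frac1\lambda D(z,x^{t-1})\Big\}.\tag{2}$$

Its error after $N$ steps is $O(1/N)$. Kabbadj [1] extended this estimate to inexact steps under weaker hypotheses, and applied his results to $g(x)=D(Ax,b)$.

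When $\nabla g$ is Lipschitz, the rate improves to $O(1/N^2)$ for every convex $f$ whose proximal map is available [5]. Much work has sought the same gain for (1). The $O(1/N^2)$ bounds of [6–9] need a Lipschitz gradient, a scaling property that $D$ lacks, or control of quantities produced during the run. The impossibility results [10, 11] concern general black-box functions, and leave open whether the explicit form of $g$ in (1) can be exploited.

We show that, for general $f$, no deterministic algorithm based on products with $A$ and $A^\top$ improves the worst-case guarantee of (2), even by a constant factor.

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for a vector of ones, and $\Psi^*$ for the optimal value. For a vector $z$ and a set $S$ of indices, $z(S)$ is the sum of the entries of $z$ on $S$. Inequalities, absolute values, quotients and logarithms of vectors are taken entrywise. A matrix is *stochastic* if it is nonnegative and its columns sum to one.

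## 2. Preliminary

We first fix the class of problems and the class of algorithms.

*Definition 1.* For $L,R>0$, the class $\mathcal P(L,R)$ consists of the problems (1), of any dimensions, with a starting point $x^0\in\mathbb R^d_{++}\cap\operatorname{dom}f$, such that

- (i) $A$ has no zero row, and its column sums are at most $L$;
- (ii) some minimizer $x^*$ satisfies $D(x^*,x^0)\le R$.

*Definition 2.* Let $N,P\ge1$. An *$(N,P)$-algorithm* knows all the data except $A$. In each of $N$ rounds,

- (i) it submits $P$ vectors $z\in\mathbb R^d$ and receives the products $Az$;
- (ii) it then submits $P$ vectors $y\in\mathbb R^m$ and receives the products $A^\top y$.

Finally it outputs $\hat x\in\mathbb R_+^d$. It is *deterministic* if its queries and output are functions of the known data and the earlier answers, and *randomized* if they may also depend on a random seed.

All other computation is free, including proximal steps on $f$ with any kernel. No span condition is imposed. Since $\nabla g(x)=A^\top\log(Ax/b)$, one round gives the values and gradients of $g$ at $P$ points. In particular, $N$ steps of (2) form an $(N,1)$-algorithm.

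**Proposition 1** (see [2, 3]). *On $\mathcal P(L,R)$, algorithm (2) with $\lambda=1/L$ satisfies $\Psi(x^N)-\Psi^*\le LR/N$.*

*Proof.* The entropy is supercoercive and has infinite slope at the boundary, so the iterates exist and are positive. By the log-sum inequality,

$$0\le g(z)-g(x)-\langle\nabla g(x),z-x\rangle=D(Az,Ax)\le LD(z,x).$$

Together with the optimality condition of (2) and the three-point identity, this gives

$$\Psi(x^t)-\Psi(z)\le LD(z,x^{t-1})-LD(z,x^t)\qquad(z\ge0).$$

Taking $z=x^{t-1}$ shows that the values are nonincreasing. Now take $z=x^*$ and sum over $t$. □

The closest lower bounds are the following. Dragomir, Taylor, d'Aspremont and Bolte [10] proved that $1/N$ is the optimal order for Bregman methods under relative smoothness, using a kernel built together with the objective. Aguirre and Ostrovskii [11] ruled out acceleration over the class of all functions that are smooth relative to the entropy. Neither result is about objectives of the form $D(Ax,b)$. Ouyang and Xu [12] obtained bounds of order $1/N$ for affine constraints, but there the algorithm pays for each access to the constraints. Here that access is free.

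This paper has three results.

1. The minimax error of deterministic $(N,P)$-algorithms on $\mathcal P(L,R)$ equals $LR/N$ (Theorem 1).
2. The same lower bound holds for randomized algorithms with inexact products, however small the positive tolerance (Theorem 2).
3. For deterministic algorithms, the order $1/N$ is forced by problems of size polynomial in $N$ with a sparse $\ell_1$ penalty, for the Poisson loss as well (Theorem 3).

We use the resisting oracle of Nemirovsky and Yudin [13, 14]. The layered problem below is inspired by pointer chasing in communication complexity [15]. The first half of Lemma 4 is a standard bound on $\ell_1$ sensitivities; compare [16].

## 3. Main Results

The unknown in our problems is a unit flow through $N+1$ levels, and a hidden route fits the data exactly. Flow that leaves this route is sent by $A$ to a very small set of measurements. There the divergence grows at least linearly, so little is gained by spreading the departures over many levels. Each round will reveal only one step of the route.

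### 3.1. The problems

Fix $N$ and $P$, and put $T=NP$. Let $H_1,\dots,H_n$ be subsets of $[n]$ such that each set has $k$ elements, each element lies in $k$ sets, and

$$|H_j\cap H_{j'}|\le\kappa k\qquad(j\ne j').$$

Let $C$ be the $n\times n$ matrix whose $j$th column is the uniform probability vector on $H_j$. Its rows and columns sum to one.

*Example 1.* The singletons $H_j=\{j\}$ give $k=1$, $\kappa=0$ and $C=I$.

*Example 2.* Let $Q$ be prime and $s\ge2$. The hyperplanes of the projective space of dimension $s$ over $\mathbb F_Q$ give

$$n=\frac{Q^{s+1}-1}{Q-1},\qquad k=\frac{Q^s-1}{Q-1},\qquad\kappa=\frac1Q,\qquad Q\le\frac nk\le Q+1.$$

Choose $\gamma\in(0,1]$ and $\rho>2(N+1)$, and set

$$\beta=\log\frac{\rho}{2(N+1)},\qquad\rho_0=2(N+1)e^{\beta/\gamma}\ge\rho,\qquad w_0=\frac\gamma{N+\gamma}.$$

For $1\le l\le N$, set $\rho_l=\rho$ and $w_l=1/(N+\gamma)$. The weights $w_0,\dots,w_N$ sum to one.

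Level $0$ has index set $E_0=\{1\}\times[n]$, and level $l\in[N]$ has index set $E_l=[n]\times[n]$. We call $\{j\}\times[n]$ the *fibre* $j$. Thus $d=n+Nn^2$, and we write

$$x=(w_0\xi_0,\dots,w_N\xi_N),\qquad\xi_l\in\mathbb R^{E_l}.$$

Denote the marginals of $\xi_l$ by $\mu_l(j)=\sum_p\xi_l(j,p)$ and $\nu_l(p)=\sum_j\xi_l(j,p)$. Define

$$\Delta(x)=|\mu_0(1)-1|+\sum_{l=0}^{N-1}\|\nu_l-C\mu_{l+1}\|_1,\qquad V=\{x:\Delta(x)=0\}.\tag{3}$$

The set $V$ is an affine subspace. It contains the positive point $x^0$ for which every $\xi_l$ is the uniform probability vector.

Each level has $r$ measurements, so $m=(N+1)r$. With $u=\mathbf 1/r\in\mathbb R^r$, put

$$b=(w_0u,\dots,w_Nu).$$

The data $V,x^0,b$ are fixed in advance. Only $A$ will depend on the algorithm.

A *route* is a sequence $j_0=1,j_1,\dots,j_{N+1}$ in $[n]$. It splits the fibre $j_l$ of level $l$ into

$$G_l=\{j_l\}\times H_{j_{l+1}},\qquad F_l=\{j_l\}\times\big([n]\setminus H_{j_{l+1}}\big).$$

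*Definition 3.* A matrix $A=\operatorname{diag}(A_0,\dots,A_N)$ is *admissible* for a route if

$$A_l=u\mathbf 1^\top+(\pi_l-u)q_l^\top,\tag{4}$$

where

- (a) $\pi_l\in\mathbb R^r$ is a probability vector with $\pi_l\le\rho_lu$, whose support $S_l$ satisfies $u(S_l)\le2/\rho_l$;
- (b) $q_l\in\mathbb R^{E_l}$ equals $0$ on $G_l$ and $1$ on $F_l$, and $|q_l|\le1/\rho$ outside the fibre $j_l$.

**Lemma 1.** *An admissible matrix is stochastic and has no zero row. Moreover, some nonnegative $x^*\in V$ satisfies*

$$Ax^*=b,\qquad D(x^*,x^0)\le\log(n^2/k).$$

*Proof.* A column of $A_l$ has the form $(1-q)u+q\pi_l$, where $q$ is an entry of $q_l$. Its sum is one, and it is nonnegative if $0\le q\le1$. Level $0$ has only one fibre, so $q<0$ can occur only for $l\ge1$. In that case the column is at least $u-\pi_l/\rho\ge0$.

Define $x^*$ by letting $\xi_l$ be the uniform probability vector on $G_l$. Then $\mu_l$ is the unit mass at $j_l$ and $\nu_l$ is column $j_{l+1}$ of $C$, so $x^*\in V$. Since $q_l$ vanishes on $G_l$, we have $Ax^*=b>0$, and no row of $A$ is zero. Finally,

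$$D(x^*,x^0)=w_0\log(n/k)+(1-w_0)\log(n^2/k).\qquad\square$$

The next two lemmas show that a point which misses the last step of the route has a large residual. They concern an admissible $A$ and a point $x\ge0$ such that, for some $\theta\ge0$,

$$\nu_N(H_{j_{N+1}})\le\theta\|\xi_N\|_1.\tag{5}$$

We put

$$\tau_l=(A_l\xi_l)(S_l)\ge0,\qquad\eta=N\Big(\kappa+\frac1\rho\Big)+\theta.$$

**Lemma 2.** *Under (5), $\ \sum_{l=0}^N\tau_l+\Delta(x)\ge1-2\eta$.*

*Proof.* We may assume $\Delta(x)\le1$. Since $C$ preserves the sum of a vector, (3) then gives $\|\xi_l\|_1\le2$ for all $l$.

Let $\varphi_l=\mu_l(j_l)$ and $\Delta_l=\|\nu_l-C\mu_{l+1}\|_1$. Column $j_{l+1}$ of $C$ gives mass one to $H_{j_{l+1}}$, and every other column gives it mass at most $\kappa$. Hence, for $l<N$,

$$\xi_l(G_l)\le\nu_l(H_{j_{l+1}})\le\varphi_{l+1}+2\kappa+\Delta_l.$$

By (5), $\xi_N(G_N)\le2\theta$. Summing the identities $\xi_l(F_l)=\varphi_l-\xi_l(G_l)$, we obtain

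$$\sum_{l=0}^N\xi_l(F_l)\ge\varphi_0-\sum_{l<N}\Delta_l-2N\kappa-2\theta\ge1-\Delta(x)-2N\kappa-2\theta.\tag{6}$$

A column $(1-q)u+q\pi_l$ gives $S_l$ the mass $(1-q)u(S_l)+q\ge q$. Thus $\tau_l\ge\langle q_l,\xi_l\rangle$. This is equal to $\xi_0(F_0)$ for $l=0$, and is at least $\xi_l(F_l)-2/\rho$ for $l\ge1$. The claim follows from (6). □

**Lemma 3.** *Under (5),*

$$D(Ax,b)+\frac{\beta\Delta(x)}{N+\gamma}\ge\frac{(1-2\eta)\beta-1}{N+\gamma}.\tag{7}$$

*Proof.* For $z\ge0$, $t>0$ and $\sigma\in\mathbb R$, Fenchel's inequality gives

$$z\log(z/t)-z+t\ge\sigma z-te^\sigma.$$

Apply it on $S_l$ with $\sigma_l=\log\big(\rho_l/(2(N+1))\big)$, and discard the other terms of the divergence, which are nonnegative. By (a),

$$D(A_l\xi_l,u)\ge\sigma_l\tau_l-\frac1{N+1}.$$

For every $l$, including $l=0$, we have $w_l\sigma_l=\beta/(N+\gamma)$. Therefore

$$D(Ax,b)=\sum_lw_lD(A_l\xi_l,u)\ge\frac\beta{N+\gamma}\sum_l\tau_l-\frac1{N+1}.$$

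Lemma 2 and $\gamma\le1$ give (7). □

### 3.2. Hiding the route

We now choose both factors of the perturbation in (4) orthogonal to earlier queries, while keeping the bounds that make $A$ nonnegative.

**Lemma 4.** *Suppose $n\ge(\rho+1)T$, and let $W\subset\mathbb R^{[n]\times[n]}$ be a subspace of dimension at most $T$. There is a fibre $j$ with the following property: every function from this fibre to $[0,1]$ extends to a vector $q\perp W$ with $|q|\le1/\rho$ outside the fibre.*

We call such a fibre *light* for $W$.

*Proof.* The case $W=\{0\}$ is trivial. Otherwise, choose a basis $(z_i)$ of $W$ in the $\ell_1$ unit ball that maximizes the absolute value of the determinant. By Cramer's rule, the coordinates of any $z\in W$ in this basis have absolute value at most $\|z\|_1$.

The vector $\sum_i|z_i|$ has total mass at most $T$, so it has mass at most $T/n$ on some fibre $j$. Write $z'$ and $z''$ for the restrictions of $z$ to this fibre and to its complement. For every $z\in W$,

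$$\|z'\|_1\le\frac Tn\|z\|_1\le\frac{\|z\|_1}{\rho+1},\qquad\text{hence}\qquad\|z'\|_1\le\frac{\|z''\|_1}\rho.$$

Let $q'$ be the prescribed function. The last inequality shows that $z''\mapsto-\langle q',z'\rangle$ is a well-defined linear functional on $\{z'':z\in W\}$, of norm at most $1/\rho$ for the $\ell_1$ norm. By the Hahn–Banach theorem it is represented by a vector $q''$ with $\|q''\|_\infty\le1/\rho$. Take $q=(q',q'')$. □

**Lemma 5.** *Suppose $r\ge\rho_l(T+1)$, and let $Y\subset\mathbb R^r$ be a subspace of dimension at most $T$. Some $\pi_l$ satisfies (a) and $\pi_l-u\perp Y$.*

*Proof.* The polytope

$$\{\pi:0\le\pi\le\rho_lu,\ \langle\mathbf 1,\pi\rangle=1,\ \pi-u\perp Y\}$$

contains $u$. Let $\pi_l$ be a vertex. At most $T+1$ of its coordinates lie strictly between their bounds, and at most $r/\rho_l$ equal the upper bound. Its support therefore has at most $2r/\rho_l$ elements. □

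**Proposition 2.** *Suppose $n\ge(\rho+1)T$ and $r\ge\rho_0(T+1)$. For every deterministic $(N,P)$-algorithm there are a route and an admissible matrix on which the output satisfies (5) with $\theta=k/n$.*

*Proof.* Let $W_l$ be the span of the level-$l$ components of the vectors $z$ submitted in rounds $1,\dots,l$. Define $Y_l$ in the same way from the vectors $y$. These spaces have dimension at most $T$, and $W_0$ and $Y_0$ are zero.

In round $t=1,\dots,N$, once the vectors $z$ have been submitted, proceed as follows.

1. Choose a fibre $j_t$ that is light for $W_t$. This determines $G_{t-1}$ and $F_{t-1}$.
2. Choose $q_{t-1}\perp W_{t-1}$ satisfying (b). For $t=1$, condition (b) determines $q_0$. For $t\ge2$, the choice is possible because $j_{t-1}$ is light for $W_{t-1}$.
3. By Lemma 5, choose $\pi_{t-1}$ satisfying (a) and $\pi_{t-1}-u\perp Y_{t-1}$. This determines $A_{t-1}$.
4. Answer all queries of this round, of both kinds, using

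$$A^{(t)}=\operatorname{diag}(A_0,\dots,A_{t-1},u\mathbf 1^\top,\dots,u\mathbf 1^\top).\tag{8}$$

After round $N$, the algorithm outputs $\hat x$. Each element of $[n]$ lies in $k$ of the sets $H_j$, so for this point $\sum_j\nu_N(H_j)=k\|\xi_N\|_1$. We can therefore choose $j_{N+1}$ such that (5) holds with $\theta=k/n$. Define $A_N$ by steps 2 and 3 with $t=N+1$. The resulting matrix $A$ is admissible.

It remains to check the answers. The matrix $A-A^{(t)}$ has blocks $(\pi_l-u)q_l^\top$ for $l\ge t$, and its other blocks are zero. For $l\ge t$, the level-$l$ components of the queries of round $t$ belong to $W_l$ or $Y_l$. Hence $Az=A^{(t)}z$ and $A^\top y=(A^{(t)})^\top y$ for all these queries. The algorithm run on $A$ thus receives the same answers and outputs $\hat x$. □

**Theorem 1** (exact complexity). *For all $L,R>0$ and all integers $N,P\ge1$,*

$$\inf_{\substack{\text{deterministic}\\(N,P)\text{-algorithms}}}\ \sup_{\mathcal P(L,R)}\ \big(\Psi(\hat x)-\Psi^*\big)=\frac{LR}N.\tag{9}$$

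*The infimum is attained by BPG with $\lambda=1/L$. The value is unchanged if $f$ is required to be the indicator of an affine subspace containing a nonnegative solution of $Ax=b$.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1)$. Choose $\gamma$ small and a prime $Q$ large so that

$$Q^{-1/2}\le\frac\varepsilon2,\qquad\frac{1-2N/Q-2Q^{-1/2}}{N+\gamma}>\frac{1-\varepsilon}N.\tag{10}$$

Fix any $a\in(0,1/(2T)]$. Use Example 2 with

$$\rho=an,\qquad r=\lceil\max\{n,\rho_0(T+1)\}\rceil,\qquad\theta=Q^{-1/2}\ge k/n,$$

and let $f$ be the indicator of $V$. By Lemma 1, $\Psi^*=0$ for every admissible matrix.

Let $s\to\infty$. Then $\eta\to N/Q+Q^{-1/2}$. Also $\beta/\log(n^2/k)\to1$, because $n\le n^2/k\le(Q+1)n$. By Lemma 3 and (10), for all large $s$, every admissible $A$ and every $x\ge0$ satisfying (5) obey

$$\Psi(x)\ge(1-\varepsilon)\frac{\log(n^2/k)}N.\tag{11}$$

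For $x\notin V$ this holds because $\Psi(x)=+\infty$. The hypotheses of Proposition 2 are also met for large $s$. Thus every deterministic algorithm has an output satisfying (11) on some problem in $\mathcal P(1,\log(n^2/k))$.

Finally, put $\omega=R/\log(n^2/k)$ and replace $(V,x^0,A,b)$ by $(\omega V,\omega x^0,LA,\omega Lb)$. The new problem belongs to $\mathcal P(L,R)$, and its objective at $\omega x$ is $\omega L\Psi(x)$. An algorithm for the new problem yields one for the old problem by rescaling. Its worst-case error is therefore at least $(1-\varepsilon)LR/N$. Let $\varepsilon\to0$. □

*Remark 1.* The value in (9) does not depend on $P$. Any fixed number of parallel gradient evaluations per round gives the same worst-case error as one.

## 4. Analysis of Inexact and Randomized Algorithms

Proposition 2 uses determinism. We now show that randomization does not help if the products may be slightly inexact.

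*Definition 4.* Let $0<\delta<1$. A *$\delta$-inexact oracle* answers the queries $z$ and $y$ with vectors $v$ and $v'$, which may depend on the round, such that

$$|v-Az|\le\delta A|z|,\qquad\|v'-A^\top y\|_\infty\le\delta L\|y\|_\infty.\tag{12}$$

As $\delta\to0$, such an oracle gives each entry of $\nabla g(x)$ with error $O\big(\delta L(1+\|\log(Ax/b)\|_\infty)\big)$.

**Theorem 2.** *Let $L,R>0$, $N,P\ge1$ and $\delta,\varepsilon\in(0,1)$. For every randomized $(N,P)$-algorithm there are a problem in $\mathcal P(L,R)$, with $f$ the indicator of an affine subspace, and a $\delta$-inexact oracle such that*

$$\Pr\Big[\Psi(\hat x)-\Psi^*\ge(1-\varepsilon)\frac{LR}N\Big]\ge1-\varepsilon.$$

*Proof.* Take the parameters from the proof of Theorem 1, with $a$ so small that

$$NT\Big(\frac{2a}\delta+\frac a{\delta^2}\Big)\le\frac\varepsilon2,\tag{13}$$

and then $s$ so large that (11) holds. By the same rescaling, we may assume $L=1$ and $R=\log(n^2/k)$.

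Choose $j_1,\dots,j_{N+1}$ uniformly in $[n]$, and choose each $S_l$ uniformly among the subsets of $[r]$ of size $\lceil r/\rho_l\rceil$, all independently. Let $\pi_l$ be uniform on $S_l$, and let $q_l$ be the indicator vector of $F_l$. The resulting random matrix is admissible.

In round $t$, the oracle returns the product with the matrix $A^{(t)}$ of (8) whenever (12) permits, and the exact product otherwise. Fix the algorithm's seed. Consider the *ideal run*, in which the product with $A^{(t)}$ is always returned. If all its answers satisfy (12), it coincides with the actual run.

*Products with $A$.* In the ideal run, a query $z$ of round $t$ depends only on $A_0,\dots,A_{t-2}$. It is therefore independent of $j_l$ for $l\ge t$. Let $z_l$ be its level-$l$ component. Since $F_l$ lies in the fibre $j_l$, Markov's inequality shows that

$$\langle q_l,|z_l|\rangle\le\frac\delta{2\rho}\|z_l\|_1\tag{14}$$

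fails with probability at most $2\rho/(\delta n)=2a/\delta$. When (14) holds, $A_l|z_l|\ge\frac12\|z_l\|_1u$. Since $|\pi_l-u|\le\rho u$, the error on this level then satisfies

$$|(\pi_l-u)\langle q_l,z_l\rangle|\le\frac\delta2\|z_l\|_1u\le\delta A_l|z_l|.$$

*Products with $A^\top$.* A query $y$ of round $t$ depends only on $A_0,\dots,A_{t-1}$, so it is independent of $S_l$ for $l\ge t$. The error on level $l$ has maximum norm at most $|\langle\pi_l-u,y_l\rangle|$. Given $y$, the quantity $\langle\pi_l-u,y_l\rangle$ is a centered sample mean without replacement. Its variance is at most $(\rho/r)\|y\|_\infty^2\le a\|y\|_\infty^2$. By Chebyshev's inequality, the error exceeds $\delta\|y\|_\infty$ with probability at most $a/\delta^2$.

*The output.* The ideal output is independent of $j_{N+1}$. By Markov's inequality, it violates (5) with probability at most $k/(n\theta)\le Q^{-1/2}\le\varepsilon/2$.

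There are $T$ queries of each kind and at most $N$ hidden levels for each. By (13), with probability at least $1-\varepsilon$ the two runs coincide and the output satisfies (5), hence (11). This holds for every seed. Averaging over the seed, we find one matrix for which it holds with probability at least $1-\varepsilon$ over the seed alone. □

## 5. Application to Penalized Kullback–Leibler and Poisson Problems

We now replace the constraint by a finite penalty and make the dimensions explicit. Use Example 1 with $\gamma=1$ and $r=n$. Then

$$d=n+Nn^2,\qquad m=(N+1)n,\qquad b=\mathbf 1/m.$$

The equations defining $V$ express conservation of flow in a layered graph, and

$$\frac{\Delta(x)}{N+1}=\|Bx-c\|_1.$$

Here $B$ has entries in $\{0,\pm1\}$, with at most two nonzero entries per column, and $c$ has one nonzero entry. For $\alpha>0$, consider on $\mathbb R^d_+$ the objectives

$$\Psi_1(x)=\alpha\|Bx-c\|_1+D(Ax,b),\qquad\Psi_2(x)=\alpha\|Bx-c\|_1+D(b,Ax).$$

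**Theorem 3.** *Let $T=NP$, $n\ge32T(N+1)$ and $\beta=\log\big(n/(4T(N+1))\big)$. For every deterministic $(N,P)$-algorithm there is a stochastic matrix $A$ with the following properties. Both objectives attain the minimum value $0$ at a point $x^*$ with $D(x^*,x^0)\le2\log n$, and*

$$\Psi_1(\hat x)\ge\frac{\min\{\alpha,\beta\}}{3(N+1)},\qquad\Psi_2(\hat x)\ge\frac{\min\{2\alpha,1\}}{3(N+1)}.\tag{15}$$

*Proof.* Take $\rho=n/(2T)\ge16(N+1)$. Then $\rho_0=\rho$, the number $\beta$ agrees with that of Section 3, and $\beta\ge\log8>2$. The hypotheses of Proposition 2 hold, and Lemma 1 gives the assertions about $x^*$. With $\theta=1/n$,

$$\eta=\frac{2NT+1}n\le\frac1{16}.$$

Lemma 3 gives

$$D(A\hat x,b)+\beta\|B\hat x-c\|_1\ge\frac{7\beta/8-1}{N+1}\ge\frac\beta{3(N+1)}.$$

Both terms on the left are nonnegative, so multiplying by $\min\{1,\alpha/\beta\}$ proves the first bound.

For the second, we use

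$$t\log(t/z)-t+z\ge z/2-t\log2,$$

which follows from $\log v\le v-1$ with $v=z/(2t)$. Apply it on the sets $S_l$ and discard the other terms. By (a) and Lemma 2,

$$D(b,A\hat x)+\frac12\|B\hat x-c\|_1\ge\frac{\sum_l\tau_l+\Delta(\hat x)}{2(N+1)}-\frac{2\log2}\rho\ge\frac{7-2\log2}{16(N+1)}\ge\frac1{3(N+1)}.$$

Multiply by $\min\{1,2\alpha\}$. □

**Corollary 1.** *Let $\varepsilon>0$. For neither loss can deterministic $(N,1)$-algorithms guarantee, for all convex $f$ and all $N$, an error $O(N^{-1-\varepsilon})$ with a constant polynomial in $L$, $\|b\|_1$, $D(x^*,x^0)$ and $\log(md)$.*

*Proof.* Take $P=\alpha=1$ and $n=32N(N+1)$. Then $d=O(N^5)$, $m=O(N^3)$, $L=\|b\|_1=1$ and $D(x^*,x^0)=O(\log N)$. Both errors are at least $1/(3(N+1))$. □

*Remark 2.* If $n\ge(4T(N+1))^2$ and $\alpha\ge\beta$, then $\beta\ge\frac12\log n$, and (15) gives

$$\Psi_1(\hat x)\ge\frac{D(x^*,x^0)}{12(N+1)}.$$

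So Proposition 1 is sharp up to an absolute constant on problems of polynomial size.

For the Poisson loss, the order in (15) is sharp up to a factor $\log d$. This follows from the alternating minimization argument of Csiszár and Tusnády [17], which we include with a regularizer for completeness.

**Proposition 3.** *Let $A$ be stochastic with no zero row, and let $b>0$ with $\|b\|_1=1$. Let $f\ge0$ be convex, lower semicontinuous and finite at some positive point. Suppose $\Psi(x)=f(x)+D(b,Ax)$ has a minimizer on $\mathbb R^d_+$. Starting from $p^0=\mathbf 1/d$, define*

$$x^t=\operatorname*{argmin}_{x>0}\Big\{f(x)+\sum_j(x_j-p_j^{t-1}\log x_j)\Big\},\qquad p^t_j=x^t_j\big(A^\top(b/Ax^t)\big)_j.$$

*The average of $x^1,\dots,x^{N+1}$ is computed in $N$ rounds and has error at most $(\log d)/(N+1)$.*

*Proof.* By induction, each subproblem has a unique solution and each $p^t$ is a positive probability vector. Let $z$ be a minimizer, $v=A^\top(b/Az)$ and $p_j^*=z_jv_j$. Then $p^*$ is a probability vector. Put $\tilde f=f+\langle\mathbf 1,\cdot\rangle$. The optimality of $x^t$ and the inequality $1-s\le-\log s$ give

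$$\tilde f(x^t)-\tilde f(z)\le1-\sum_j\frac{z_jp_j^{t-1}}{x_j^t}\le\sum_jp_j^*\log\frac{x_j^tv_j}{p_j^{t-1}}.$$

For each $j$, the weights $A_{ij}b_i/((Az)_iv_j)$ sum to one over $i$. By Jensen's inequality,

$$\sum_ib_i\log\frac{(Az)_i}{(Ax^t)_i}\le\sum_jp_j^*\log\frac{p_j^t}{x_j^tv_j}.$$

Adding the two inequalities yields $\Psi(x^t)-\Psi(z)\le\sum_jp_j^*\log(p_j^t/p_j^{t-1})$. The sum over $t=1,\dots,N+1$ telescopes to at most $\log d$. Convexity finishes the proof. □

## 6. Conclusion

With a general convex regularizer, the rate $1/N$ studied in [1, 2] is a property of the inverse problem itself, when $A$ is accessed through products.

- (i) For $f+D(A\,\cdot,b)$ in unrestricted dimension, BPG is exactly minimax optimal among deterministic algorithms.
- (ii) With inexact products in the sense of (12), the same lower bound holds for randomized algorithms.
- (iii) For deterministic algorithms and for both losses, a sparse $\ell_1$ penalty in dimension $O(N^5)$ already forces an error of order $1/N$.

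Two cases lie outside these results. Our regularizers couple the coordinates, so we claim no lower bound for the special choice $f=\alpha\|x\|_1$ of [1, Section 5], which is linear on the orthant. We also leave open the case of randomized algorithms with exact products. It would need a different construction, since one exact random product $A^\top y$ exposes the route in our matrices.
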